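\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bphi}{{\bm{\phi}}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\oT}{\overline{\Theta}}
\DeclareMathOperator{\res}{res}
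\DeclareMathOperator{\Div}{div}
\DeclareMathOperator*{\minimize}{minimize}

\title{Solving Nonlinear PDEs with Learned Gaussian Kernels:\\
Adaptive Rates and the Necessity of Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Gaussian process collocation for nonlinear partial differential equations (PDEs) adapts to the unknown regularity of the solution when the lengthscale and nugget of a Gaussian kernel are learned by maximum likelihood. The solution need not belong to the reproducing kernel Hilbert space for any lengthscale. For systems of order $m$ and of any type, with real-analytic nonlinearities and $M$ quasi-uniform collocation points in dimension $d$, we show that: (1) for a solution in $H^s$ the residual attains the optimal order $M^{-(s-m)/d}$ in $L^2$, up to logarithms; (2) for every analytic solution of a stable problem the same method has error $\exp(-cM^{1/d})$, which is again optimal; (3) for analytic solutions whose polynomial approximations converge no faster than geometrically, the learned lengthscale is of order $M^{-1/(2d)}$. In the plane this is the rule $M^{-1/4}$ that Chen, Hosseini, Owhadi and Stuart set by hand. We also prove that learning is necessary for (2): no sequence of kernels chosen in advance achieves it, even for the Poisson equation. Random points are covered with logarithmic losses. The results apply to semilinear elliptic PDEs, Burgers' equation, a regularized Eikonal equation, and permeability identification in Darcy flow from noise-free data.
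\end{abstract}

\section{Introduction}\label{sec:intro}

A classical PDE solver is designed around what is known about the solution: a low-order scheme if it is rough, a spectral scheme on special nodes if it is analytic. One reason to treat the solution of a PDE as a learning problem is the hope that such choices can be left to the data.

Chen, Hosseini, Owhadi and Stuart \cite{CHOS} introduced a Gaussian process (GP) method for general nonlinear PDEs on scattered points, in which the main design choice is a kernel. They proved convergence when the kernel is fixed and its reproducing kernel Hilbert space (RKHS) contains the solution. Their computations lie outside that theorem. They use the Gaussian kernel, whose RKHS consists of entire, square-integrable functions and does not contain even their trigonometric test solution. The accuracy depends strongly on the lengthscale $\sigma$, and in several planar experiments $\sigma$ is tied to the number $M$ of points by the rule $\sigma=M^{-1/4}$. The authors list kernel selection as one of the three difficulties to which their framework reduces nonlinear PDEs, and they propose learning the kernel, for instance by maximum likelihood, as a direction for research \cite[Sec.~5.3]{CHOS}.

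We show that this proposal succeeds. The method with a learned Gaussian kernel has the following properties:
\begin{itemize}
\item it converges without any assumption relating the solution to the RKHS;
\item it is adaptive: with no knowledge of the regularity, the residual has the optimal algebraic order, up to logarithms, for Sobolev solutions, and the error decays geometrically for every analytic solution, even on a uniform grid;
\item for analytic solutions with singularities in the complex domain it finds the scaling $\sigma\asymp M^{-1/(2d)}$, in the sense of Theorem~\ref{thm:scale};
\item its geometric convergence for all analytic solutions cannot be matched by any kernels chosen in advance, even if they depend on $M$ and on the points.
\end{itemize}
Subsection~\ref{sec:summary} describes these results for a model problem, Subsection~\ref{sec:lit} relates them to earlier work, and Subsection~\ref{sec:outline} gives the plan of the article.

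\subsection{Summary of the Main Results}\label{sec:summary}
Let $\Omega\subset\R^d$ be a cube or a bounded domain with analytic boundary. Our running example is
\begin{equation}\label{eq:NE}
-\Delta u^\star+\tau(u^\star)=f\ \text{ in }\Omega,\qquad u^\star=g\ \text{ on }\partial\Omega,
\end{equation}
where $\tau:\R\to\R$ is real analytic and nondecreasing. Take $M$ quasi-uniform points in $\oO$. By this we mean that their fill distances in $\Omega$ and in $\partial\Omega$ are at most $h\asymp M^{-1/d}$, and that their mutual distances are at least a fixed multiple of $h$.

\subsubsection{Learning the Kernel}
Let $\bphi$ be the vector of functionals that evaluate $u$ at all points and $\Delta u$ at the interior points. The collocation equations are a nonlinear constraint $F(\bz)=\mathbf y$ on the vector $\bz=[\bphi,u]$. Put
\[
K_\sigma(x,x')=\exp\Bigl(-\frac{|x-x'|^2}{2\sigma^2}\Bigr),\qquad \Theta_\sigma=K_\sigma(\bphi,\bphi),\qquad \Sigma_{\sigma,\eta}=\Theta_\sigma+\eta D_\sigma,
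\]
where $D_\sigma$ is the diagonal part of $\Theta_\sigma$. Up to the ratio of the block sizes, $\eta D_\sigma$ is the adaptive nugget of \cite[App.~A]{CHOS}. The method of \cite{CHOS} minimizes $\bz^T\Sigma_{\sigma,\eta}^{-1}\bz$ under the constraint, for given $\sigma$ and $\eta$. To learn these two parameters we minimize the whole negative log-likelihood:
\begin{equation}\label{eq:intro-opt}
\left\{
\begin{aligned}
&\minimize_{\bz,\ \sigma\in[\sigma_*,1],\ \eta\in[0,1]} && \bz^T\Sigma_{\sigma,\eta}^{-1}\bz+\log\det\Sigma_{\sigma,\eta}\\
&\qquad\text{s.t.} && F(\bz)=\mathbf y,\quad |\bz|_\infty\le B .
\end{aligned}\right.
\end{equation}
Here $\sigma_*=h\log^5(1/h)$, and $B$ is any number larger than $\sup|u^\star|$ and $\sup|\Delta u^\star|$. A minimizer $(\bz^\dagger,\sigma^\dagger,\eta^\dagger)$ defines the approximate solution
\begin{equation}\label{eq:udagger}
u^\dagger=K_{\sigma^\dagger}(\cdot,\bphi)\,\Sigma_{\sigma^\dagger,\eta^\dagger}^{-1}\bz^\dagger .
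\end{equation}

\subsubsection{Convergence Theory}
\begin{theorem}\label{thm:intro}
The following statements hold for large $M$, with constants $c,C>0$ independent of $M$.
\begin{enumerate}
\item If $u^\star\in H^s(\Omega)$ with $s>2+d/2$, then
\begin{align*}
\|-\Delta u^\dagger+\tau(u^\dagger)-f\|_{L^2(\Omega)}&\le M^{-(s-2)/d}(\log M)^C,\\
\|u^\dagger-u^\star\|_{L^\infty(\Omega)}&\le M^{-(s-2)/d+1/2}(\log M)^C .
\end{align*}
\item If $u^\star$ is real analytic in some neighborhood of $\oO$, then
\[
\|u^\dagger-u^\star\|_{C^2(\oO)}\le\exp(-cM^{1/d}).
\]
\item If, in addition, the errors $\mE_n$ of best uniform approximation of $u^\star$ by polynomials of degree $n$ satisfy $\liminf\mE_n^{1/n}>0$, then $cM^{-1/(2d)}\le\sigma^\dagger\le CM^{-1/(2d)}$.
\end{enumerate}
\end{theorem}

This is a special case of Theorems~\ref{thm:main} and~\ref{thm:scale}. The same conclusions hold when $(\sigma,\eta)$ maximizes the marginal likelihood, in which the free coordinates of $\bz$ are integrated out (Proposition~\ref{prop:marginal}). For $\tau(u)=u^3$, geometric convergence in $L^\infty$ also holds with $\eta=0$, $B=\infty$ and $\sigma\in[h,1]$. In that case $u^\dagger$ is exactly the estimator of \cite{CHOS} with a learned lengthscale. By contrast, Theorem~\ref{thm:nolinear} shows that a linear method on the cube which converges geometrically for all functions analytic in one fixed complex neighborhood must diverge exponentially for some other analytic function.

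\subsubsection{The Idea of the Proof}
The proof in \cite{CHOS} rests on the inequality $\|u^\dagger\|\le\|u^\star\|$ between RKHS norms, whose right side is now infinite. We replace it with a comparison of likelihoods. The log-determinant rewards a long lengthscale and a small nugget, but the reward is never more than a power of $M$. Hence the RKHS norm of $u^\dagger$ is at most a power of $M$. A smooth solution provides a competitor with a small quadratic term and a very negative log-determinant, so the learned covariance matrix must have a very small eigenvalue. This forces $\eta^\dagger$ to be small and, for analytic solutions, $\sigma^\dagger$ to be at least of order $\sqrt h$. Sampling inequalities for entire functions then carry the small residual from the collocation points to the whole domain. Their remainders are small enough to absorb the polynomial growth of the norm.

\subsection{Relevant Literature}\label{sec:lit}
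Convergence rates for the method of \cite{CHOS} were obtained by Batlle et al.\ \cite{Batlle}. Bacchetta, Ehring and Haasdonk \cite{BEH} proved convergence in the RKHS norm and removed the assumption that the solution is unique. Both papers fix a kernel whose RKHS contains a solution. Baptista et al.\ \cite{Baptista} treat rough solutions outside the RKHS by changing to a weak formulation. Noisy collocation data are studied in \cite{PIKS,GW}. Nelsen et al.\ \cite{Nelsen} learn the hyperparameters of the GP solver by bilevel optimization. Their experiments show that the best lengthscale depends on $M$, and that adding points does little when the lengthscale is poorly chosen. We are not aware of an earlier adaptive convergence theorem for this solver with a learned kernel.

For regression with noise, van der Vaart and van Zanten \cite{vdVvZ} proved that the Gaussian kernel with a random lengthscale adapts to H\"older and analytic regularity. Our main theorem is a noise-free counterpart of their result for nonlinear PDEs. Without noise, convergence with estimated hyperparameters has been analyzed for kernels of finite smoothness \cite{COS,Teckentrup}. For the Gaussian kernel, likelihood estimation from deterministic functions is studied by Xu and Stein \cite{XS} and by Pramanick and Karvonen \cite{PK}, and the well-specified case by Qaqish, Banerjee and Li \cite{QBL}. Karvonen and Oates \cite{KO} identify the behavior of the maximum likelihood estimate for deterministic data, and its effect on predictions, as an open problem; see also their criticism of the Gaussian kernel in \cite{KO2}. Plain interpolation is the case $m=0$ of our theorems.

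Several ingredients come from approximation theory. Lower bounds for the eigenvalues of Gaussian kernel matrices are classical for point evaluations at separated points \cite{Schaback,Wendland}; we need a version for derivatives and clustered points. We use the polynomial inequality of Madych and Nelson \cite{MN}. Band-limited comparison functions were used to escape the RKHS by Narcowich, Ward and Wendland \cite{NWW}, and high-order approximation by Gaussians is developed in \cite{MS}. Platte and Driscoll \cite{PD} analyzed the Runge phenomenon for Gaussian interpolation on an interval, including lengthscales of order $M^{-1/2}$. Theorem~\ref{thm:nolinear} builds on the argument of Platte, Trefethen and Kuijlaars \cite{PTK}, which in turn uses the polynomials of Coppersmith and Rivlin \cite{CR}.

\subsection{Outline of Article}\label{sec:outline}
Section~\ref{sec:kernel} collects estimates for the Gaussian kernel that are uniform in the lengthscale. Section~\ref{sec:PDE} contains the general method, the main theorem and its proof, and examples. Section~\ref{sec:learning} determines the learned lengthscale and proves that learning is necessary. Section~\ref{sec:conclusion} discusses the limits of the results.

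\section{The Gaussian Kernel on Scattered Points}\label{sec:kernel}
Subsection~\ref{sec:setting} fixes the setting. We then estimate the spectrum of the kernel matrix in Subsection~\ref{sec:spectrum}, prove sampling inequalities in Subsection~\ref{sec:sampling}, and construct approximations from the RKHS in Subsection~\ref{sec:approx}.

\subsection{Points, Measurements and the RKHS}\label{sec:setting}
We write $|\cdot|$ for the Euclidean norm, $\Ball(x,r)$ for a closed ball, and $\|g\|_E$ for the supremum of $|g|$ on a set $E$. The equations will be imposed on sets $\Gamma_0,\dots,\Gamma_J$.

\begin{assumption}\label{ass:geom}
The set $\Omega\subset\R^d$ is a bounded Lipschitz domain, $\Gamma_0=\oO$, and $\Gamma_1,\dots,\Gamma_J$ are compact subsets of $\oO$. There is $a_0\in(0,1)$ such that each $\Gamma_j$ is either a single point or has the following property for some $1\le d'\le d$. For every $x\in\Gamma_j$ there is a map $\Psi_x:[0,1]^{d'}\to\Gamma_j$, with $\Psi_x(0)=x$, that extends holomorphically to the complex $a_0$-neighborhood of the cube with Lipschitz constant $1/a_0$, and satisfies
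\[
\Gamma_j\cap\Ball(\Psi_x(t),a_0r)\subset\Psi_x(\Ball(t,r))\qquad\text{whenever }\Ball(t,r)\subset[0,1]^{d'}.
\]
\end{assumption}

For $\Gamma_0$ this property follows from the cone condition, with $\Psi_x$ affine. It also holds for faces of convex polytopes, for compact analytic hypersurfaces, and for their products with a time interval.

\begin{assumption}\label{ass:points}
The set $X$ of $M$ collocation points is a disjoint union of sets $X_j\subset\Gamma_j$. For a fixed $b\ge1$, a small $h>0$ and $\ell:=\log(1/h)$:
\begin{enumerate}
\item every point of $\Gamma_j$ is within distance $h$ of $X_j$;
\item every ball of radius $h$ contains at most $\kappa$ points of $X$, where $1\le\kappa\le\ell^b$;
\item distinct points of $X$ are at least $h^b$ apart.
\end{enumerate}
\end{assumption}

Quasi-uniform points have bounded $\kappa$. Independent uniform points, with of order $M^{d'/d}$ of them on each $d'$-dimensional $\Gamma_j$, satisfy the assumption with $h=M^{-1/d}(\log M)^2$ and a suitable $b$, with probability tending to one.

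Throughout, $h$ is sufficiently small. The constants $c,C>0$ may change from line to line. They may depend on the problem, on its solution and on $b$, but not on $h$, $\kappa$, $X$, $\sigma$ or $\eta$.

The unknown takes values in $\R^k$. For each $j$ let $L_j=(L_{j,1},\dots,L_{j,Q_j})$ be a list of linearly independent, scalar-valued linear differential operators of order at most $m$ with constant real coefficients. The vector $\bphi=(\phi_1,\dots,\phi_N)$ lists the functionals $u\mapsto L_{j,q}u(x)$ with $x\in X_j$, and $m_i$ is the order of $\phi_i$. Note that
\[
ch^{-d}\le M\le N\le CM\le C\kappa h^{-d}.
\]

Let $\mU_\sigma$ be the RKHS of $K_\sigma$ on $\R^d$, with one copy for each component. With the unitary Fourier transform its norm is \cite[Ch.~10]{Wendland}
\begin{equation}\label{eq:norm}
\|u\|_\sigma^2=(2\pi)^{-d/2}\sigma^{-d}\int|\hat u(\xi)|^2e^{\sigma^2|\xi|^2/2}\,d\xi .
\end{equation}
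Let $\xi\sim\mathcal N(0,\sigma^{-2}I)$. Fourier inversion and the Cauchy--Schwarz inequality show that every $u\in\mU_\sigma$ is entire, with $|\partial^\alpha u(x+iy)|^2\le\|u\|_\sigma^2\,\mathbb E\bigl(|\xi^\alpha|^2e^{-2y\cdot\xi}\bigr)$. A second use of Cauchy--Schwarz gives
\begin{equation}\label{eq:growth}
|\partial^\alpha u(x+iy)|\le C_\alpha\,\sigma^{-|\alpha|}e^{2|y|^2/\sigma^2}\|u\|_\sigma,\qquad x,y\in\R^d .
\end{equation}

Define $\Theta_\sigma$, $D_\sigma$ and $\Sigma_{\sigma,\eta}$ as in Subsection~\ref{sec:summary}. The entry $(D_\sigma)_{ii}$ is the mean square of the symbol of $\phi_i$ at $\xi$. Thus $\sigma^{2m_i}(D_\sigma)_{ii}$ extends to a continuous positive function of $\sigma\in[0,1]$, and
\begin{equation}\label{eq:D}
c\,\sigma^{-2m_i}\le(D_\sigma)_{ii}\le C\sigma^{-2m_i},\qquad 0<\sigma\le1 .
\end{equation}
We write $\oT_\sigma=D_\sigma^{-1/2}\Theta_\sigma D_\sigma^{-1/2}$, a matrix of trace $N$, and $\lambda_\sigma$ for its smallest eigenvalue.

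\subsection{The Spectrum of the Kernel Matrix}\label{sec:spectrum}

\begin{lemma}\label{lem:lower}
For $h\le\sigma\le1$ we have $\lambda_\sigma\ge\exp(-C\kappa^2\sigma^2/h^2-C\kappa\ell)$.
\end{lemma}

\begin{proof}
For each $i$ we construct $v_i\in\mU_\sigma$ with $[\phi_n,v_i]=\delta_{in}$ and $\log\|v_i\|_\sigma\le C\kappa^2\sigma^2/h^2+C\kappa\ell$. This suffices, by \eqref{eq:D} and the inequality $\bz^T\Theta_\sigma^{-1}\bz\le\|\sum_iz_iv_i\|_\sigma^2$. Let $\phi_i$ evaluate $L_{j,q}u$ at $x_0$.

Say that $g$ has type $(\omega,A)$ if $g(x)=\int e^{i\xi\cdot x}\,d\mu(\xi)$ for a complex measure $\mu$ on $\Ball(0,\omega)$ of total variation at most $A$. A product of functions of types $(\omega,A)$ and $(\omega',A')$ has type $(\omega+\omega',AA')$. By \eqref{eq:norm}, the function $e^{i\xi\cdot x}K_\sigma(x,x_0)$ has norm $e^{\sigma^2|\xi|^2/2}$. Hence
\begin{equation}\label{eq:type}
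\|g\,K_\sigma(\cdot,x_0)\|_\sigma\le Ae^{\sigma^2\omega^2/2}\qquad\text{if $g$ has type }(\omega,A).
\end{equation}

Fewer than $\kappa$ points $x'\in X$ satisfy $0<|x'-x_0|\le h$. For each of them let $\mathbf e$ be the unit vector pointing from $x'$ to $x_0$. The function
\[
x\mapsto\frac{\sin\bigl((x-x')\cdot\mathbf e/h\bigr)}{\sin(|x_0-x'|/h)}
\]
equals $1$ at $x_0$, vanishes at $x'$, and has type $(1/h,2h^{1-b})$.

Greedy coloring splits the points of $X$ at distance more than $h$ from $x_0$ into at most $\kappa$ sets $Y$, each with mutual distances greater than $h$. Let $\Phi$ be the characteristic function of a smooth even probability density supported in the unit ball. Then $\Phi(0)=1$ and $|\Phi(x)|\le C|x|^{-d-1}$. For a large constant $\Lambda$, the symmetric matrix with entries $\Phi(\Lambda(y-y')/h)$, $y,y'\in Y\cup\{x_0\}$, therefore has absolute off-diagonal row sums at most $1/2$. Inverting it gives a function $\sum_yc_y\Phi(\Lambda(\cdot-y)/h)$ of type $(\Lambda/h,2)$ that equals $1$ at $x_0$ and vanishes on $Y$.

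Let $g$ be the $(m+1)$st power of the product of all these functions. It has type $(C\kappa/h,h^{-C\kappa})$, it equals $1$ at $x_0$, and its derivatives up to order $m$ vanish at all other points of $X$. Put $G=gK_\sigma(\cdot,x_0)$. The derivatives of $G$ at $x_0$ up to order $m$ are at most $h^{-C\kappa}$. Since $G(x_0)=1$, the same holds for $1/G$.

By linear independence there is a polynomial $T$, with bounded Taylor coefficients at $x_0$, such that $L_{j,q'}T(x_0)=\delta_{qq'}$. Solving a fixed tensor Vandermonde system gives a combination $S$ of the functions $e^{i\alpha\cdot(x-x_0)}$, $\alpha\in\{0,\dots,m\}^d$, with the same derivatives as $T/G$ at $x_0$ up to order $m$. Its coefficients are at most $h^{-C\kappa}$. Then $v_i=\operatorname{Re}(SG)$ has the required values, and \eqref{eq:type} bounds its norm.
\end{proof}

In particular $\Sigma_{\sigma,\eta}$ is invertible. Put
\[
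\mQ(\bz,\sigma,\eta)=\bz^T\Sigma_{\sigma,\eta}^{-1}\bz .
\]
If $\mathbf c=\Sigma_{\sigma,\eta}^{-1}\bz$ and $u=K_\sigma(\cdot,\bphi)\mathbf c$, then $\mQ=\|u\|_\sigma^2+\eta\,\mathbf c^TD_\sigma\mathbf c$ and $\bz-[\bphi,u]=\eta D_\sigma\mathbf c$. Thus
\begin{equation}\label{eq:ridge}
\|u\|_\sigma^2\le\mQ,\qquad|\bz-[\bphi,u]|^2\le C\eta\,\sigma^{-2m}\mQ .
\end{equation}
Moreover $\Sigma_{\sigma,\eta}$ dominates both $\Theta_\sigma$ and $(\eta+\lambda_\sigma)D_\sigma$. So for every $v\in\mU_\sigma$,
\begin{equation}\label{eq:compare}
\mQ(\bz,\sigma,\eta)\le2\|v\|_\sigma^2+\frac{2}{\eta+\lambda_\sigma}\bigl|D_\sigma^{-1/2}(\bz-[\bphi,v])\bigr|^2 .
\end{equation}

\begin{lemma}\label{lem:upper}
For $0<\sigma\le1$ and each integer $n\ge1$ there is an integer $r\le C(n+\sqrt n/\sigma)^d$ such that at most $r$ eigenvalues of $\oT_\sigma$ exceed $C_1Ne^{-2n}$. Here $C_1$ is a constant. If $r\le N$ and $0\le\eta\le1$, it follows that
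\begin{equation}\label{eq:det}
\log\det(\oT_\sigma+\eta I)\le r\log(N+1)+(N-r)\log(\eta+C_1Ne^{-2n}).
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho=\sigma\sqrt n$ and cover $\oO$ by at most $C(1+1/\rho)^d$ balls of radius $e^{-3}\rho$. Let $V\subset\mU_\sigma$ consist of the functions whose derivatives of order less than $n+m$ vanish at all the centers. Its codimension $r$ is at most $C(n+\sqrt n/\sigma)^d$.

Let $u\in V$, and let $\phi_i$ evaluate $Lu$ at $x$. Restrict $Lu$ to the complex line through $x$ and the center of a ball containing $x$. It vanishes to order $n$ at the center. By \eqref{eq:growth} it is at most $C\sigma^{-m_i}e^{2n}\|u\|_\sigma$ on the disc of radius $\rho$. The Schwarz lemma gives $|[\phi_i,u]|\le C\sigma^{-m_i}e^{-n}\|u\|_\sigma$. So the operator $S:u\mapsto D_\sigma^{-1/2}[\bphi,u]$ has norm at most $C\sqrt Ne^{-n}$ on $V$. Since $\oT_\sigma=SS^*$, the min-max principle proves the first claim. The second follows because no eigenvalue exceeds the trace.
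\end{proof}

\subsection{Sampling Inequalities}\label{sec:sampling}
Divide a cube of dimension at most $d$ into equal subcubes, $q$ along each side, and let the set $Y$ contain a point of each subcube. For real polynomials $p$ of degree at most $\nu$,
\begin{equation}\label{eq:norming}
\|p\|_{\rm cube}\le
\begin{cases}
2\,\|p\|_Y&\text{if }q\ge4d\nu^2,\\
e^{C_d(\nu+1)}\|p\|_Y&\text{if }q\ge C_d(\nu+1),
\end{cases}
\end{equation}
where $C_d\ge1$ depends only on $d$. The second line is \cite[Lem.~1]{MN}. The first follows from Markov's inequality, which states that $\|\partial_ip\|_{\rm cube}\le(2\nu^2/w)\|p\|_{\rm cube}$ on a cube of side $w$.

If $\Gamma_j$ is a single point, then $X_j=\Gamma_j$ and the sampling inequalities that we need are trivial. We ignore this case below.

\begin{lemma}\label{lem:sampling}
Let $g:\Gamma_j\to\R$, $x\in\Gamma_j$ and $n\ge1$. Suppose that $g\circ\Psi_x$ extends holomorphically to the complex ball $|t|<\rho$, where $\rho\le a_0$, and is bounded by $A$ there.
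\begin{enumerate}
\item If $hn^2\le c\rho$, then $|g(x)|\le2\|g\|_{X_j\cap\Ball(x,Chn^2)}+CAe^{-n}$.
\item For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ such that, if $hn\le c_\epsilon\rho$, then $|g(x)|\le C\bigl(e^{\epsilon n}\|g\|_{X_j}+Ae^{-n}\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the cube $[0,w]^{d'}$ with $w=4qh/a_0$, and suppose that $w\sqrt d\le\vartheta\rho$ for some $\vartheta\le1/2$. By Assumptions~\ref{ass:geom} and~\ref{ass:points}, each of its subcubes of side $4h/a_0$ contains a point $t$ with $\Psi_x(t)\in X_j$. Cauchy's estimates on complex lines show that the Taylor polynomial of $g\circ\Psi_x$ of degree $\nu$ at $0$ has error at most $2A\vartheta^{\nu+1}$ on the cube. If $\Lambda$ is the applicable constant in \eqref{eq:norming}, we obtain
\[
|g(x)|\le\Lambda\|g\|_{X_j\cap\Ball(x,Cw)}+4\Lambda A\vartheta^{\nu+1}.
\]
For the first claim take $\nu=\lceil n\rceil$, $q=4d\nu^2$ and $\vartheta=1/e$. For the second take $\nu+1=\lceil\epsilon n/C_d\rceil$, $q=\lceil C_d(\nu+1)\rceil$ and $\vartheta=e^{-2C_d/\epsilon}$, so that $\Lambda\le Ce^{\epsilon n}$ and $\vartheta^{\nu+1}\le e^{-2n}$. In each case the hypothesis ensures that $w\sqrt d\le\vartheta\rho$.
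\end{proof}

\begin{corollary}\label{cor:sampling}
Let $g$ be holomorphic in a fixed complex neighborhood of $\Gamma_j$ and real on $\Gamma_j$, and suppose that $|g(x+iy)|\le Ae^{|y|^2/\sigma^2}$ in that neighborhood. For each $\epsilon\in(0,1]$ there is $c_\epsilon>0$ such that
\[
\|g\|_{\Gamma_j}\le C\bigl(e^{\epsilon n}\|g\|_{X_j}+Ae^{-n}\bigr)\qquad\text{for }1\le n\le c_\epsilon\min\{1/h,\ \sigma^2/h^2\}.
\]
\end{corollary}

\begin{proof}
With $\rho=c\min\{1,\sigma\sqrt n\}$ we have $|g\circ\Psi_x|\le Ae^n$ for $|t|<\rho$. Apply the second part of Lemma~\ref{lem:sampling} with $2n$ and $\epsilon/2$.
\end{proof}

\subsection{Approximation from the RKHS}\label{sec:approx}
A function $g$ is \emph{Gevrey of order $\gamma\ge1$ near} a compact set $E$ if, for some $A$, $|\partial^\alpha g|\le A^{|\alpha|+1}(|\alpha|!)^\gamma$ for all $\alpha$ on a bounded open set $U\supset E$. Order $1$ means real analytic. These classes are closed under differentiation and under composition with real-analytic maps.

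\begin{lemma}\label{lem:approx}
If $g$ is Gevrey of order $\gamma$ near $E$, then for each small $\sigma$ there is $v\in\mU_\sigma$ with
\[
\|v\|_\sigma^2\le C\sigma^{-d},\qquad\max_{|\alpha|\le m}\|\partial^\alpha(g-v)\|_E\le C\exp\bigl(-c\,\sigma^{-2/(2\gamma-1)}\bigr).
\]
\end{lemma}

\begin{proof}
We run the heat equation backward approximately and then forward exactly. The Gevrey bounds give $\|\Delta^ig\|_{C^{m+1}(U)}/i!\le C(A_1i^{2\gamma-1})^i$ for a constant $A_1$. Put $t=\sigma^2/2$ and $n=\lfloor(eA_1t)^{-1/(2\gamma-1)}\rfloor$. Then $t^i\|\Delta^ig\|_{C^{m+1}(U)}/i!\le Ce^{-i}$ for $i\le n$. Consequently
\[
V(t')=\sum_{i<n}\frac{(t'-t)^i}{i!}\Delta^ig,\qquad0\le t'\le t,
\]
is uniformly bounded in $C^{m+1}(U)$. It satisfies $V(t)=g$ and
\[
(\partial_{t'}-\Delta)V=-\frac{(t'-t)^{n-1}}{(n-1)!}\Delta^ng .
\]
Fix $\chi\in C_c^\infty(U)$ equal to $1$ near $E$, and let $v=e^{t\Delta}(\chi V(0))$. By \eqref{eq:norm}, $\|v\|_\sigma^2\le C\sigma^{-d}\|\chi V(0)\|_{L^2}^2\le C\sigma^{-d}$. Duhamel's formula gives
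\[
\chi g-v=\int_0^te^{(t-t')\Delta}\bigl[\chi(\partial_{t'}-\Delta)V-2\nabla\chi\cdot\nabla V-V\Delta\chi\bigr]\,dt' .
\]
The heat semigroup contracts $C^m$ norms, so the first term contributes at most $Ce^{-n}$. The other two terms are bounded and supported at a fixed distance from $E$. Their contribution to the derivatives of order at most $m$ on $E$ is at most $Ce^{-c/t}$, and $1/t\ge cn$.
\end{proof}

\section{Solving Nonlinear PDEs with a Learned Kernel}\label{sec:PDE}
We define the general method in Subsection~\ref{sec:setup}, and state and prove the main theorem in Subsection~\ref{sec:conv}. Subsection~\ref{sec:marginal} treats the marginal likelihood, and Subsection~\ref{sec:examples} gives further examples.

\subsection{Problem Setup}\label{sec:setup}
Consider a system
\begin{equation}\label{eq:PDE}
\mP_j(u^\star)(x):=P_j\bigl(x,L_ju^\star(x)\bigr)=f_j(x),\qquad x\in\Gamma_j,\quad0\le j\le J .
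\end{equation}
The index $j=0$ gives the PDE. The other indices give boundary, initial or further side conditions. The maps $P_j$ may be vector-valued.

\begin{assumption}\label{ass:PDE}
Each $P_j$ is real analytic in a neighborhood of $\Gamma_j\times\R^{Q_j}$. The system \eqref{eq:PDE} has a solution $u^\star\in C^m(\oO)$, and $B$ is a fixed number larger than $\max_{j,q}\|L_{j,q}u^\star\|_{\Gamma_j}$.
\end{assumption}

For $\bz\in\R^N$ let $\bz_x$ be the block of entries that belongs to $x\in X$. The feasible set
\[
Z=\bigl\{\bz\in\R^N:\ |\bz|_\infty\le B,\ \ P_j(x,\bz_x)=f_j(x)\text{ for all $j$ and all }x\in X_j\bigr\}
\]
is compact and contains $\bz^\star:=[\bphi,u^\star]$. The objective is
\begin{equation}\label{eq:J}
\begin{aligned}
\mJ(\bz,\sigma,\eta)&=\mQ(\bz,\sigma,\eta)+\log\det\Sigma_{\sigma,\eta}\\
&=\mQ(\bz,\sigma,\eta)+\log\det(\oT_\sigma+\eta I)+\log\det D_\sigma .
\end{aligned}
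\end{equation}
We minimize it over $Z\times[\sigma_*,1]\times[0,1]$, where $\sigma_*=h\ell^5$. Exact minimization is not needed. From now on $(\bz^\dagger,\sigma^\dagger,\eta^\dagger)$ is any admissible triple with
\[
\mJ(\bz^\dagger,\sigma^\dagger,\eta^\dagger)\le\inf\mJ+N,
\]
and $u^\dagger$ is given by \eqref{eq:udagger}. We write $\mQ^\dagger$ for the value of $\mQ$ at this triple.

The residual of a function $u$ is $\res(u)=\max_j\|\mP_j(u)-f_j\|_{\Gamma_j}$. To pass from residuals to errors we use a weak notion of stability, which allows a loss of derivatives.

\begin{definition}\label{def:stable}
The problem is \emph{stable} if there are $\theta\in(1/2,1]$ and an integer $p\ge0$ with the following property. For every $\Lambda$ there are $C,\delta>0$ such that
\[
\|u-u^\star\|_{L^2(\Omega)}\le C\bigl(1+\|u\|_{C^p(\oO)}\bigr)^p\res(u)^\theta
\]
for all $u\in C^\infty(\R^d;\R^k)$ with $\res(u)\le\delta$ and $\max_j\|L_ju\|_{\Gamma_j}\le\Lambda$.
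\end{definition}

\begin{example}[Nonlinear elliptic PDE]
For \eqref{eq:NE} take $L_0u=(u,\Delta u)$ and $P_0(x,v)=\tau(v_1)-v_2$. On the boundary pieces take $L_ju=u$ and $P_j(x,v)=v$. The difference $w=u-u^\star$ satisfies $-\Delta w+Vw=\mP_0(u)-f$ with a bounded $V\ge0$. The maximum principle gives $\|w\|_{\oO}\le C\res(u)$, with $C$ depending only on $\Omega$.
\end{example}

\subsection{Convergence Theory}\label{sec:conv}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:geom}, \ref{ass:points} and~\ref{ass:PDE} hold, and let $h$ be sufficiently small.
\begin{enumerate}
\item[(i)] If $u^\star\in H^s(\Omega)$ with $s>m+d/2$, then
\[
\res(u^\dagger)\le h^{s-m-d/2}\ell^C,\qquad\|\mP_0(u^\dagger)-f_0\|_{L^2(\Omega)}\le h^{s-m}\ell^C .
\]
\item[(ii)] If $u^\star$ is Gevrey of order $\gamma\ge1$ near $\oO$ and the problem is stable, then
\[
\res(u^\dagger)+\|u^\dagger-u^\star\|_{C^m(\oO)}\le\exp\bigl(-c\,h^{-1/\gamma}\kappa^{-4}\bigr).
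\]
\item[(iii)] If $u^\star$ is as in (ii) and each $P_j(x,v)$ is a polynomial in $v$ with analytic coefficients, then the bound on $\res(u^\dagger)$ in (ii) holds without stability, and it also holds for $B=\infty$.
\end{enumerate}
Parts (ii) and (iii) remain true if $\sigma$ ranges over $[h,1]$, if $\eta$ is fixed at $0$, or both.
\end{theorem}

\begin{remark}\label{rem:optimal}
Already for the Poisson equation, no method that uses only the data on $X$ has better worst-case rates. The domain contains $M$ disjoint balls of radius $cM^{-1/d}$ that miss $X$. A bump on one of them, or a sum of bumps on all of them, has the same data as the zero function. Normalizing in $H^s$ shows that both exponents in (i) are optimal. Similarly, a dimension count gives a nonzero polynomial of degree $CM^{1/d}$ with vanishing data. Its size on a fixed bounded complex neighborhood of $\oO$ is at most $\exp(CM^{1/d})$ times its size on $\oO$. So for $\gamma=1$ and bounded $\kappa$, only the constant $c$ in (ii) can be improved.
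\end{remark}

\subsubsection{From the Collocation Points to the Domain}
The nonlinearity need not be entire, so we must first show that $L_ju$ stays close to the real axis on a large enough complex ball.

\begin{lemma}\label{lem:residual}
Fix $C_0$ and $A$. Let $u\in\mU_\sigma$ and $v\in\mU_{\sigma'}$, with $\sigma,\sigma'\in[\sigma_*,1]$, have norms at most $h^{-C_0}$, and suppose that $|[\bphi,u]|_\infty$ and $|[\bphi,v]|_\infty$ are at most $C_0$. For small $h$, all components of $L_ju$ and $L_jv$ are bounded by $2C_0+1$ on $\Gamma_j$, and
\[
|\mP_j(u)(x)-\mP_j(v)(x)|\le C\|\mP_j(u)-\mP_j(v)\|_{X_j\cap\Ball(x,\sigma_*)}+h^A,\qquad x\in\Gamma_j .
\]
\end{lemma}

\begin{proof}
Let $x\in\Gamma_j$, $G=(L_{j,q}u)\circ\Psi_x$ and $\rho=a_0\sigma_*$. By \eqref{eq:growth}, $|G|\le h^{-C}$ for $|t|<\rho$. Let $n=\lceil A'\ell\rceil$ with a large constant $A'$. Since $hn^2=o(\rho)$, the first part of Lemma~\ref{lem:sampling} gives $|L_{j,q}u(x)|\le2C_0+1$. This holds at every point of $\Gamma_j$.

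The Taylor polynomial $p$ of $G$ of degree $n$ differs from $G$ by $o(1)$ for $|t|\le\rho/3$. It is therefore bounded by $2C_0+2$ on the real cube $[0,w]^{d'}$ with $w=\rho/(3\sqrt d)$. Iterating Markov's inequality gives $|\partial^\alpha p(0)|\le(2C_0+2)(2n^2/w)^{|\alpha|}$, and hence
\[
|p(t)-p(0)|\le(2C_0+2)\bigl(\exp(2\sqrt d\,n^2|t|/w)-1\bigr).
\]
For $|t|<\rho':=h\ell^{5/2}$ the exponent is $O(\ell^{-1/2})$. So $G(t)-G(0)=o(1)$ on that complex ball, uniformly in $x$. The same statements hold for $v$.

The map $P_j$ has a bounded holomorphic extension to a fixed complex neighborhood of $\Gamma_j\times[-2C_0-1,2C_0+1]^{Q_j}$. Therefore $(\mP_j(u)-\mP_j(v))\circ\Psi_x$ is holomorphic and bounded by $C$ for $|t|<\rho'$. Since $hn^2=o(\rho')$, we may apply the first part of Lemma~\ref{lem:sampling} to each of its components.
\end{proof}

\subsubsection{Sobolev Solutions}
\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
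\emph{Step 1: a competitor.} Put $\sigma_0=\sigma_*$ and $\eta_0=\kappa\sigma_0^{2s}$. Extend $u^\star$ to an element of $H^s(\R^d)$. Let $v$ be its Fourier truncation to $|\xi|\le1/\sigma_0$, and let $w=u^\star-v$. By \eqref{eq:norm}, $\|v\|_{\sigma_0}^2\le C\sigma_0^{-d}\le CN$. Tile $\R^d$ by cubes $I$ of side $\sigma_0$. The Sobolev embedding, rescaled and summed over the cubes, gives
\begin{equation}\label{eq:w}
\sum_I\sum_{|\alpha|\le m}\sigma_0^{2|\alpha|}\|\partial^\alpha w\|_I^2\le C\sigma_0^{-d}\int(1+\sigma_0^2|\xi|^2)^s|\hat w|^2\,d\xi\le C\sigma_0^{2s-d}.
\end{equation}
Each cube contains at most $C\kappa(\sigma_0/h)^d$ points of $X$. With \eqref{eq:D} this yields
\begin{equation}\label{eq:nodal-v}
\bigl|D_{\sigma_0}^{-1/2}[\bphi,w]\bigr|^2\le Ch^{-d}\eta_0 .
\end{equation}
Thus $\mQ(\bz^\star,\sigma_0,\eta_0)\le CN$, by \eqref{eq:compare}.

Apply Lemma~\ref{lem:upper} with $n=\lceil A\ell\rceil$, where the constant $A$ is so large that $C_1Ne^{-2n}\le\eta_0$. Then $r\le C(h\ell^4)^{-d}\le CN/\ell$, while $\log((N+1)/\eta_0)\le C\ell$. So \eqref{eq:det} gives
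\[
\log\det(\oT_{\sigma_0}+\eta_0I)\le N\log\eta_0+CN .
\]

\emph{Step 2: comparison of likelihoods.} We always have $\log\det(\oT_\sigma+\eta I)\ge N\log(\eta+\lambda_\sigma)$. Since $\sigma^\dagger\ge\sigma_0$, \eqref{eq:D} gives
\[
\log\det D_{\sigma_0}-\log\det D_{\sigma^\dagger}\le2mN\log(\sigma^\dagger/\sigma_0)+CN .
\]
Comparing the values of \eqref{eq:J} at the selected triple and at $(\bz^\star,\sigma_0,\eta_0)$, we find
\begin{equation}\label{eq:key1}
c\,\frac{\mQ^\dagger}{N}+\log(\eta^\dagger+\lambda_{\sigma^\dagger})\le\log\eta_0+2m\log\frac{\sigma^\dagger}{\sigma_0}+C .
\end{equation}
By Lemma~\ref{lem:lower} this implies $\mQ^\dagger\le h^{-C}$. Exponentiating \eqref{eq:key1} and using $t\le e^t$ also gives $\eta^\dagger(\sigma^\dagger)^{-2m}\mQ^\dagger\le CN\eta_0\sigma_0^{-2m}$. Now \eqref{eq:ridge} and \eqref{eq:nodal-v} show that
\[
\|u^\dagger\|_{\sigma^\dagger}\le h^{-C},\qquad|\bz^\dagger-[\bphi,u^\dagger]|+|\bz^\star-[\bphi,v]|\le\delta:=C\kappa h^{-d/2}\sigma_0^{s-m}.
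\]
Note that $\delta\to0$, because $s>m+d/2$.

\emph{Step 3: the residual.} The entries of $[\bphi,u^\dagger]$ and $[\bphi,v]$ are bounded by $B+1$. Both $\bz^\dagger$ and $\bz^\star$ satisfy the collocation equations, and $P_j$ is Lipschitz on bounded sets. Hence
\[
\sum_j\sum_{x\in X_j}|\mP_j(u^\dagger)(x)-\mP_j(v)(x)|^2\le C\delta^2 .
\]
Lemma~\ref{lem:residual} with $A=s$ gives $\|\mP_j(u^\dagger)-\mP_j(v)\|_{\Gamma_j}\le C\delta+h^s$. Squaring its pointwise bound and integrating over $\Omega$ gives
\[
\|\mP_0(u^\dagger)-\mP_0(v)\|_{L^2(\Omega)}\le C\sigma_0^{d/2}\delta+Ch^s .
\]
Finally, \eqref{eq:w} bounds $\mP_j(v)-f_j$ by $C\sigma_0^{s-m-d/2}$ uniformly, and $\mP_0(v)-f_0$ by $C\sigma_0^{s-m}$ in $L^2(\Omega)$. Since $\sigma_0=h\ell^5$ and $\kappa\le\ell^b$, both claims follow.
\end{proof}

\subsubsection{Analytic and Gevrey Solutions}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
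Put $n_0=h^{-1/\gamma}\kappa^{-2}$ and $n_1=h^{-1/\gamma}\kappa^{-4}$. Both numbers are at most $1/h$ and grow faster than every power of $\ell$.

\emph{Step 1: a competitor.} Let $\sigma_0=\epsilon_0h\sqrt{n_0}$, where $\epsilon_0\in(0,1)$ will be fixed shortly. Then $\sigma_*\le\sigma_0\le h^{1-1/(2\gamma)}$. Lemma~\ref{lem:approx} provides $v\in\mU_{\sigma_0}$ with
\begin{equation}\label{eq:v}
\|v\|_{\sigma_0}^2\le CN,\qquad\|u^\star-v\|_{C^m(\oO)}\le C\exp(-c_1h^{-1/\gamma}),
\end{equation}
where $c_1$ does not depend on $\epsilon_0$. By Lemma~\ref{lem:lower}, $\lambda_{\sigma_0}^{-1}\le\exp(C\epsilon_0^2h^{-1/\gamma}+C\kappa\ell)$. Fix $\epsilon_0$ so that $C\epsilon_0^2\le c_1$. Then \eqref{eq:compare} gives $\mQ(\bz^\star,\sigma_0,0)\le CN$.

Apply Lemma~\ref{lem:upper} with $n=\lceil\epsilon_1n_0\rceil$. We have $r\le C(\epsilon_1+\sqrt{\epsilon_1}/\epsilon_0)^dh^{-d}$, so $r\le M/2$ for a small constant $\epsilon_1$. By \eqref{eq:det} and \eqref{eq:D},
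\[
\mJ(\bz^\star,\sigma_0,0)\le-Nn+CN\ell\le-cNn_0 .
\]
This competitor is admissible in every variant of the method mentioned in the theorem.

\emph{Step 2: comparison of likelihoods.} It follows that
\begin{equation}\label{eq:key2}
c\,\frac{\mQ^\dagger}{N}+\log(\eta^\dagger+\lambda_{\sigma^\dagger})\le-cn_0 .
\end{equation}
In particular, both $\eta^\dagger$ and $\lambda_{\sigma^\dagger}$ are at most $e^{-cn_0}$. Lemma~\ref{lem:lower} then gives $\kappa^2(\sigma^\dagger/h)^2\ge cn_0$, and together with \eqref{eq:key2} it gives $\mQ^\dagger\le h^{-C}$. With \eqref{eq:ridge} we conclude that
\begin{equation}\label{eq:facts}
\sigma^\dagger\ge ch\sqrt{n_1},\qquad\|u^\dagger\|_{\sigma^\dagger}\le h^{-C},\qquad|\bz^\dagger-[\bphi,u^\dagger]|\le e^{-cn_1}.
\end{equation}
Thus $\sigma^\dagger\ge\sigma_*$ in every variant. We also have $\sigma_0\ge ch\sqrt{n_1}$.

\emph{Step 3: polynomial nonlinearities.} By \eqref{eq:growth} and \eqref{eq:facts}, the vectors $[\bphi,u^\dagger]$ and $\bz^\dagger$ are bounded by $h^{-C}$, even if $B=\infty$. A polynomial has Lipschitz constant at most $h^{-C}$ on a ball of that size. Hence each component $g$ of $\mP_j(u^\dagger)-\mP_j(v)$ satisfies $\|g\|_{X_j}\le e^{-cn_1}$. By \eqref{eq:growth}, in a fixed complex neighborhood of $\Gamma_j$ it also satisfies
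\begin{equation}\label{eq:g}
|g(x+iy)|\le h^{-C}e^{|y|^2/\sigma_1^2},\qquad\sigma_1=ch\sqrt{n_1}.
\end{equation}
Apply Corollary~\ref{cor:sampling} with $\epsilon=1$ and with $n$ a small multiple of $n_1$. This gives $\|g\|_{\Gamma_j}\le e^{-cn_1}$. Together with \eqref{eq:v}, it proves (iii).

\emph{Step 4: analytic nonlinearities.} Now the residual need not satisfy \eqref{eq:g}. Its linearization does, and we use stability to absorb the quadratic remainder. Fix $\epsilon\in(0,1)$ such that
\[
\beta:=2\theta(1-\epsilon)^2>1 .
\]
Put $w=u^\dagger-v$ and $E=\|w\|_{C^m(\oO)}$. Since $B$ is finite, \eqref{eq:facts} gives
\begin{equation}\label{eq:nodal}
\|\mP_j(u^\dagger)-f_j\|_{X_j}\le e^{-cn_1}.
\end{equation}
Lemma~\ref{lem:residual} and \eqref{eq:v} now show that $\|L_ju^\dagger\|_{\Gamma_j}\le C$, and that $\res(u^\dagger)$ decays faster than every power of $h$.

For an integer $t>(m+d/2)/\epsilon$, Sobolev embedding and interpolation give $E\le C\|w\|_{L^2(\Omega)}^{1-\epsilon}\|w\|_{H^t(\Omega)}^\epsilon$. By \eqref{eq:growth}, every fixed derivative of $u^\dagger$ and of $v$ is at most $h^{-C}$. Stability and \eqref{eq:v} therefore yield
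\begin{equation}\label{eq:E}
E\le h^{-C}\bigl(\res(u^\dagger)+e^{-cn_1}\bigr)^{\theta(1-\epsilon)}.
\end{equation}
So $E$ also decays faster than every power of $h$.

Let $G_j(x)$ be the derivative of $P_j$ in its second argument at $(x,L_ju^\star(x))$. It is Gevrey of order $\gamma$ near $\Gamma_j$. Lemma~\ref{lem:approx} gives a matrix $\widetilde G_j$, whose entries have norm at most $h^{-C}$ in $\mU_{\sigma_0}$, with $\|G_j-\widetilde G_j\|_{\Gamma_j}\le e^{-cn_1}$. The entire function $g=\widetilde G_jL_jw$ satisfies \eqref{eq:g}. Taylor's formula gives
\begin{equation}\label{eq:lin}
\|\mP_j(u^\dagger)-f_j-g\|_{\Gamma_j}\le C\bigl(E^2+e^{-cn_1}\bigr).
\end{equation}

Put $\bar E=\max\{E,e^{-c_2n_1}\}$ and $n=2\log(1/\bar E)\le2c_2n_1$. Choose $c_2$ so small that the terms $e^{-cn_1}$ in \eqref{eq:nodal}--\eqref{eq:lin} are at most $\bar E^2$, and that Corollary~\ref{cor:sampling} applies to $g$ with this $n$ and $\epsilon$. By \eqref{eq:nodal} and \eqref{eq:lin}, $\|g\|_{X_j}\le C\bar E^2$. The corollary gives $\|g\|_{\Gamma_j}\le h^{-C}\bar E^{2(1-\epsilon)}$, and by \eqref{eq:lin} the same bound holds for $\res(u^\dagger)$. Inserting it in \eqref{eq:E}, we get
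\[
E\le h^{-C}\bar E^{\beta}.
\]
Since $\beta>1$ and $\bar E$ decays faster than every power of $h$, the right side is less than $\bar E$ for small $h$. So $E<\bar E$, which means that $E<e^{-c_2n_1}$. Together with \eqref{eq:v}, this proves (ii).
\end{proof}

\subsection{The Marginal Likelihood}\label{sec:marginal}
Consider a linear problem with constant coefficients, and take for $L_j$ the operators of the problem themselves. Then $Z$ is a single point, and minimizing $\mJ$ is ordinary maximum likelihood estimation. For a nonlinear problem, $\mJ$ optimizes over the unobserved coordinates of $\bz$. One may prefer to integrate them out.

Suppose that each $P_j$ is scalar and has the form
\[
P_j(x,v)=c_jv_1+\widetilde P_j(x,v_2,\dots,v_{Q_j}),\qquad c_j\ne0,
\]
where, after relabeling, $L_{j,1}$ has the highest order in the list $L_j$. This covers \eqref{eq:NE} and the Burgers and Eikonal equations below. The collocation equations then determine $M$ coordinates of $\bz$, with index set $\mathcal I$, from the remaining coordinates $\bw\in\R^{N-M}$. Write $\bz(\bw)$ for the resulting vector, and $\varphi_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. Up to a factor independent of $(\sigma,\eta)$, the marginal likelihood of the data, on the event $|\bz|_\infty\le B$, is
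\[
\Pi(\sigma,\eta)=\int_{\{\bw:\ \bz(\bw)\in Z\}}\varphi_{\Sigma_{\sigma,\eta}}(\bz(\bw))\,d\bw .
\]

\begin{proposition}\label{prop:marginal}
Let $(\sigma^\dagger,\eta^\dagger)$ maximize $\Pi$ over $[\sigma_*,1]\times[0,1]$, and let $\bz^\dagger$ minimize $\mQ(\cdot,\sigma^\dagger,\eta^\dagger)$ over $Z$. Then parts (i) and (ii) of Theorem~\ref{thm:main} hold, and so does \eqref{eq:facts} in the setting of part (ii).
\end{proposition}

\begin{proof}
Apart from admissibility, the proofs above use the selection rule only through \eqref{eq:key1} and \eqref{eq:key2}. It suffices to prove these two inequalities. Put $\Delta_\sigma=\sum_{i\in\mathcal I}\log(D_\sigma)_{ii}$.

For $\Sigma=\Sigma_{\sigma^\dagger,\eta^\dagger}$ we have $\varphi_\Sigma\le2^{N/2}e^{-\mQ^\dagger/4}\varphi_{2\Sigma}$ on $Z$. Factor $\varphi_{2\Sigma}$ into the density of $\bw$ and the conditional density of the coordinates in $\mathcal I$. Schur complements are monotone, so the conditional covariance dominates the corresponding block of $2(\eta^\dagger+\lambda_{\sigma^\dagger})D_{\sigma^\dagger}$. Bounding the conditional density by its maximum and integrating in $\bw$ gives
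\begin{equation}\label{eq:Pi1}
-2\log\Pi(\sigma^\dagger,\eta^\dagger)\ge\tfrac12\mQ^\dagger+M\log(\eta^\dagger+\lambda_{\sigma^\dagger})+\Delta_{\sigma^\dagger}-CN .
\end{equation}

Take $\sigma_0$, $n$ and $r$ from Step~1 of the relevant proof. Keep $\eta_0$ in the Sobolev case, and put $\eta_0=C_1Ne^{-2n}$ in the Gevrey case. In both cases $\mQ(\bz^\star,\sigma_0,\eta_0)\le CN$ and $\eta_0\sigma_0^{-2m}\to0$. Restrict the integral to the box
\[
|w_i-z_i^\star|\le\bigl(\eta_0(D_{\sigma_0})_{ii}\bigr)^{1/2},\qquad i\notin\mathcal I .
\]
Because $L_{j,1}$ has the highest order, the coordinates in $\mathcal I$ satisfy the same bound up to a constant. Hence $\bz(\bw)\in Z$ and $\mQ(\bz(\bw),\sigma_0,\eta_0)\le CN$ on this box. Multiplying the resulting lower bound on the density by the volume of the box, and using \eqref{eq:det}, we get
\begin{equation}\label{eq:Pi2}
-2\log\Pi(\sigma_0,\eta_0)\le M\log\eta_0+r\log\frac{N+1}{\eta_0}+\Delta_{\sigma_0}+CN .
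\end{equation}
In the Sobolev case the second term on the right is at most $CN$. Since $M\asymp N$, \eqref{eq:Pi1} and \eqref{eq:Pi2} give \eqref{eq:key1}. In the Gevrey case $r\le M/2$, so the right side of \eqref{eq:Pi2} is at most $-cNn_0$. This gives \eqref{eq:key2}.
\end{proof}

\subsection{Further Examples}\label{sec:examples}
We check stability for the other equations considered in \cite{CHOS}. In each case $\partial\Omega$ is assumed to be a finite union of sets as in Assumption~\ref{ass:geom}.

\begin{example}[Burgers' equation]
Consider $\partial_tu+u\,\partial_xu-\nu\,\partial_x^2u=0$, with $\nu>0$, on a space-time rectangle with initial and Dirichlet data. Take $L_0u=(\partial_x^2u,\partial_tu,\partial_xu,u)$. The difference $w=u-u^\star$ satisfies
\[
\partial_tw+u\,\partial_xw+(\partial_xu^\star)w-\nu\,\partial_x^2w=\mP_0(u).
\]
The parabolic maximum principle gives $\|w\|_{\oO}\le C\res(u)$, where $C$ depends only on $\sup|\partial_xu^\star|$ and the final time.
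\end{example}

\begin{example}[Regularized Eikonal equation]
Consider $|\nabla u|^2-\nu\Delta u=f$, with $\nu>0$ and Dirichlet data, and take $L_0u=(\Delta u,\nabla u)$. Then $-\nu\Delta w+(\nabla u+\nabla u^\star)\cdot\nabla w=\mP_0(u)-f$. The drift is bounded in terms of the number $\Lambda$ in Definition~\ref{def:stable}, so the maximum principle again gives $\|w\|_{\oO}\le C\res(u)$.
\end{example}

\begin{example}[Darcy flow inverse problem]
Let the unknown be the pair $(u,a)$. Impose $-\Div(e^a\nabla u)=f$ and $u=u^\star$ on $\oO$, and $a=a^\star$ on $\partial\Omega$. Thus $u^\star$ is observed without noise at the interior collocation points, and $a^\star$ is known on the boundary. Assume that $u^\star$ and $a^\star$ are smooth and that $\min f>0$. Take $L_0(u,a)=(u,\nabla u,\Delta u,a,\nabla a)$.

We use a maximum principle argument of the kind found in \cite{Richter}. Let $R=-\Div(e^a\nabla u)-f$ and $w=e^{a-a^\star}-1$. Then
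\[
e^{a^\star}\nabla u^\star\cdot\nabla w-fw=-\Div\bigl(e^a\nabla(u-u^\star)\bigr)-R .
\]
At a point where $|w|$ is maximal, either $\nabla w=0$ or the point lies on $\partial\Omega$. If $a$ and $\nabla a$ are bounded by $\Lambda$, it follows that $\|a-a^\star\|_{\oO}\le C\|u-u^\star\|_{C^2(\oO)}+C\res(u,a)$. By interpolation, $\|u-u^\star\|_{C^2(\oO)}\le C\res(u,a)^{3/4}\|u-u^\star\|_{C^8(\oO)}^{1/4}$. So the problem is stable with $\theta=3/4$. For analytic $u^\star$ and $a^\star$ and quasi-uniform points, the permeability is recovered with error $\exp(-cM^{1/d})$.
\end{example}

\section{What Is Learned, and Why Learning Is Needed}\label{sec:learning}
In this section $\kappa$ is bounded, so that $h\asymp M^{-1/d}$, and constants may depend on the bound. We determine the order of $\sigma^\dagger$ in Subsection~\ref{sec:scale}. In Subsection~\ref{sec:nolinear} we compare the learned kernel with kernels chosen in advance.

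\subsection{The Learned Lengthscale}\label{sec:scale}
Let $\mE_n$ be the distance in $C(\oO)$ from $u^\star$ to the polynomials of degree at most $n$.

\begin{theorem}\label{thm:scale}
In the setting of Theorem~\ref{thm:main}(ii) with $\gamma=1$, and with either selection rule, $\sigma^\dagger\ge c\sqrt h$ for all small $h$. Moreover:
\begin{enumerate}
\item if $\liminf\mE_n^{1/n}>0$, then $\sigma^\dagger\le C\sqrt h$ for all small $h$;
\item if $u^\star$ is not the restriction to $\Omega$ of an entire function, then $\sigma^\dagger\le C\sqrt h$ for infinitely many terms of any sequence $h_i\to0$ with $h_{i+1}\ge h_i/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bound is contained in \eqref{eq:facts}. For the upper bounds fix $\rho>1$. By Theorem~\ref{thm:main} there is $c_3>0$ such that, for small $h$, $\|u^\dagger-u^\star\|_{\oO}\le\rho^{-n}/2$ whenever $n\le c_3/h$. Suppose that
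\begin{equation}\label{eq:En}
\mE_n\ge\rho^{-n}\qquad\text{for some }n\in[c_3/(2h),\,c_3/h].
\end{equation}
Choose $R_0$ with $\oO\subset\Ball(0,R_0)$, and put $R=e\rho R_0$. By \eqref{eq:growth}, \eqref{eq:facts} and Cauchy's estimates on discs of radius $R$, the Taylor polynomial of $u^\dagger$ of degree $n$ has error at most $(e\rho)^{-n}h^{-C}\exp(2R^2/(\sigma^\dagger)^2)$ on $\oO$. By \eqref{eq:En} this error is at least $\rho^{-n}/2$. Therefore
\[
\frac{2R^2}{(\sigma^\dagger)^2}\ge n-C\ell\ge\frac{c_3}{4h},
\]
which is the upper bound.

In the first case \eqref{eq:En} holds for all small $h$, with a suitable $\rho$. For the second case, suppose that $\mE_n^{1/n}\to0$. A polynomial of degree $n$ grows by at most a factor $C^n$ from a cube in $\Omega$ to a given complex ball. So the differences of successive best approximations are summable on every complex ball, and $u^\star$ extends to an entire function. This is excluded. Hence there is $\rho$ with $\mE_n\ge\rho^{-n}$ for infinitely many $n$. For each large such $n$, the first $h_i\le c_3/n$ satisfies \eqref{eq:En}.
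\end{proof}

\subsection{Kernels Chosen in Advance}\label{sec:nolinear}
Consider a linear PDE. Choose any kernel and any nugget, depending on $X$ in any way but not on the data. The estimator of \cite{CHOS} is then a linear function of the data, and hence of $[\bphi,u^\star]$. Every function solves the PDE for its own data. The next theorem therefore applies to all such choices.

Let $\mA_\rho$ be the Banach space of bounded holomorphic functions on the complex $\rho$-neighborhood of $\oO$ that are real at real points.

\begin{theorem}\label{thm:nolinear}
Let $\Omega=(0,1)^d$. Take a sequence $h\to0$ and point sets that satisfy Assumption~\ref{ass:points} with bounded $\kappa$. Let $T_hu\in L^2(\Omega)$ be a linear function of $[\bphi,u]$. Suppose that for some $\rho_0>0$, every $u\in\mA_{\rho_0}$ satisfies $\|T_hu-u\|_{L^2}=O(e^{-c_u/h})$ with some $c_u>0$. Then there is a function $u$, real analytic near $\oO$, such that
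\[
\limsup_{h\to0}\,h\log\|T_hu\|_{L^2}>0 .
\]
In particular, no sequence of linear methods converges geometrically for every analytic function.
\end{theorem}

\begin{proof}
\emph{Step 1: a uniform rate.} For $n\ge1$ consider the set of $u\in\mA_{\rho_0}$ with $\|T_hu-u\|_{L^2}\le ne^{-1/(nh)}$ for all $h$ in the sequence. These sets are closed, convex and symmetric, and they cover $\mA_{\rho_0}$. By Baire's theorem one of them contains a ball about $0$. So for some $c_0>0$,
\begin{equation}\label{eq:baire}
\|T_hu-u\|_{L^2}\le Ce^{-c_0/h}\|u\|_{\mA_{\rho_0}} .
\end{equation}

\emph{Step 2: a polynomial with very small data.} We work in the first component of $\R^k$. Fix small $\epsilon,t\in(0,1/2)$ and put $n=\lfloor\epsilon/h\rfloor$. Let $q(x)$ be the Chebyshev polynomial of degree $n$, evaluated at $1+t-x_1$. On $\oO$ we have $|q|\le1$ where $x_1\ge t$, and $q\ge\frac12(1+\sqrt t)^n$ where $x_1\le t/2$.

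Once $h\le t$, at most $C_2th^{-d}$ of the functionals $\phi_i$ sit at points with $x_1\le t$, where $C_2$ does not depend on $t$ or $\epsilon$. Put $\nu=\lceil C_2t\epsilon^{1-d}/h\rceil$. The polynomials of degree at most $\nu$ in $x_1$ and at most $n$ in each other variable form a space of dimension greater than $C_2th^{-d}$. So this space contains $p\ne0$ such that all those functionals annihilate $qp$.

Normalize $p$ so that the maximum of $|p|$ on $\oO\cap\{x_1\le t/2\}$ is $1$. Chebyshev's growth inequality gives $|p|\le(8/t)^\nu$ on $\oO$. Markov's inequality on $\oO\cap\{x_1\ge t\}$ then gives the first of the bounds
\[
|[\bphi,qp]|\le h^{-C}(8/t)^\nu,\qquad\|qp\|_{\oO}\ge\tfrac12(1+\sqrt t)^n .
\]
Given $\epsilon$, choose $t$ so small that $C_2t\epsilon^{1-d}\log(8/t)\le\frac12\epsilon\log(1+\sqrt t)$. Then for small $h$ we have $\nu\le n$, and $w=qp/\|qp\|_{\oO}$ satisfies
\[
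|[\bphi,w]|\le e^{-c_1/h}\qquad\text{for some }c_1>0 .
\]

The polynomial $w$ has degree at most $2n$ in each variable. Hence $\|w\|_{L^2}\ge h^C$, by Markov's inequality, and $\|w\|_{\mA_{\rho_0}}\le e^{C_3\epsilon/h}$, where $C_3$ depends only on $d$ and $\rho_0$. Fix $\epsilon$ so that $C_3\epsilon\le c_0/2$. By \eqref{eq:baire}, $\|T_hw\|_{L^2}\ge h^C/2$.

\emph{Step 3: a small function with the same data.} Let $\widetilde w$ be the element of least norm in $\mU_\sigma$ with $[\bphi,\widetilde w]=[\bphi,w]$, where $\sigma^2=\epsilon'h$. Lemma~\ref{lem:lower} and \eqref{eq:growth} give
\[
\|\widetilde w\|_{\mA_\rho}\le h^{-C}\exp\Bigl(\frac{2\rho^2/\epsilon'+C\epsilon'-c_1}{h}\Bigr).
\]
Choose $\epsilon'$ small and then $\rho$ small, so that the right side is at most $e^{-c_1/(2h)}$ for small $h$. Since $T_h\widetilde w=T_hw$, the bounded operators $e^{-c_1/(4h)}T_h:\mA_\rho\to L^2(\Omega)$ have norms tending to infinity. The uniform boundedness principle provides the required $u\in\mA_\rho$.
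\end{proof}

For the Poisson equation on the same points, Theorem~\ref{thm:main} gives geometric convergence for every analytic solution. With $\eta=0$ and $B=\infty$, the only nonlinear step in that method is the choice of the single number $\sigma$.

\section{Concluding Remarks}\label{sec:conclusion}
We have shown that maximum likelihood removes the need to match the kernel to the solution in the GP method for nonlinear PDEs. One Gaussian kernel with two learned parameters gives the optimal algebraic order of the residual for Sobolev solutions, up to logarithms, and the optimal geometric rate for analytic solutions. No choice of kernels made in advance has the second property.

The results have the following limits. First, as in \cite{CHOS,Batlle,BEH}, they concern global minimizers of a nonconvex problem. We allow an error $N$ in the objective, but we do not prove that a particular algorithm reaches this accuracy.

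Second, they are asymptotic statements in exact arithmetic, and the powers of $\ell$ and $\kappa$ have not been optimized. For analytic solutions the learned nugget is exponentially small. Exponential ill-conditioning is unavoidable for any method that converges geometrically from equispaced samples \cite{PTK}, so a floor on the accuracy must be expected in fixed precision.

Third, the amplitude of the kernel is fixed, as it is in \cite{CHOS}. The proof uses this to bound the RKHS norm of $u^\dagger$ by a power of $M$. We make no claim about a freely learned amplitude, about separate lengthscales in different directions, or about the calibration of the posterior variance.

\end{document}
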